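\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Exact Limits of Hypergraph Relations Among\\ Antichain-Realizable Information Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyu, Clark, and Raviv showed that in their antichain-realizable atom model with $n\ge3$ sources, the atoms of Partial Information Decomposition (PID) do not determine the mutual information. They suggested adding a hypergraph of relations among the atoms.
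We determine how much such relations can help in that model, allowing as a relation any relabeling-invariant function of the joint law of the sources and the atoms in one hyperedge.
For every $n\ge2$ and every hypergraph, the best factor within which the mutual information can be recovered is the value of an explicit linear program.
For relations among $k$ atoms it is exactly $\min\{n,K^*/k\}$, where the number $K^*$ of realizable atoms is doubly exponential in $n$. Exact recovery thus needs one relation on all atoms.
We then study perfect systems, in which each source group either determines an atom or is independent of it. For perfect systems in the model, the same factor holds asymptotically in $n$.
For perfect systems on any given set of antichains, we characterize the hypergraphs, and the collections of Shannon quantities, that determine the mutual information.
Finally, it is undecidable whether given atoms and a given mutual information are realized, up to a common scale, by a perfect system in the model.
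\end{abstract}

\section{Introduction}
Mutual information measures how much a set of sources $\bS=\{S_1,\dots,S_n\}$ reveals about a target $T$, but it does not say which sources reveal which part.
The Partial Information Decomposition (PID) of Williams and Beer~\cite{wb} aims to supply this by splitting $I(\bS;T)$ into \emph{information atoms}, one for each antichain of source groups.

Several natural requirements on these atoms are incompatible~\cite{bertschinger,rauh14,rauh17}. Recent work adds conflicts that involve chain rules~\cite{matthias,gutknecht}; see~\cite{liardi} for a survey.
Lyu, Clark, and Raviv found an obstruction of another kind: no function of the atoms returns $I(\bS;T)$.
They proved this first under redundancy axioms~\cite[Thm.~2]{lyupre}, and then in the \emph{antichain-realizable atom model}, where each atom is the entropy of an explicit part of the target~\cite[Thm.~1]{lyu}.
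Their witnesses are two three-source systems with equal atoms and with mutual informations of $3$ and $2$ bits.

Those two systems are told apart by one parity check on three atoms, so a modest enrichment of the lattice might seem to be enough.
Indeed, \cite{lyu} closes by proposing to record relations among atoms, for instance in a hypergraph, and Rauh~\cite{rauh17} had suggested extra lattice nodes for higher-order redundancy.
This raises the question studied here: \emph{which relations among atoms determine the mutual information, and how well do the others approximate it?}

We make two contributions.
First, we answer the question exactly in the model of~\cite{lyu}. For each edge of a hypergraph, a reconstruction rule may see the whole joint law, up to relabeling, of all the sources and the atoms in that edge.
The best possible approximation factor is then the value of a linear program (Theorem~\ref{thm:main}).
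For relations among $k$ atoms it equals $\min\{n,K^*/k\}$, where $K^*$ counts the antichains that contain a singleton.
The case $k=1$, $n\ge3$ already implies \cite[Thm.~1]{lyu}.

Second, we treat \emph{perfect} systems, in which each atom as a whole is either determined by a source group or independent of it.
A hypergraph determines $I(\bS;T)$ for these systems exactly when one edge contains a combinatorially defined core (Theorem~\ref{thm:core}).
In particular, for $n\ge3$ the model contains two perfect systems in which the sources and the nonzero atoms have all the same joint entropies except one, namely $H(T)=I(\bS;T)$.
We also find a basis for the entropies of perfect systems, which decides whether any given Shannon quantities determine $I(\bS;T)$ (Theorem~\ref{thm:basis}). Lastly, compatibility of perfect atoms with a given mutual information, up to scale, is undecidable (Theorem~\ref{thm:undec}).

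Several tools are borrowed.
The reading of antichains as access structures, and of atoms as shared secrets, is from~\cite{rauh17}.
Our witnesses combine replicated secret sharing~\cite{isn} with Reed--Solomon codes~\cite{rs}.
Our upper bound adapts the chain-rule proof of Shearer's inequality~\cite{cgfs,mt}, and matching such a bound through an optimal fractional packing follows~\cite{agm}.
Stopping sets come from iterative erasure decoding~\cite{di}.
Theorem~\ref{thm:undec} uses the link between matroids and secret sharing~\cite{bd}, and is a reduction from a theorem of K\"uhne and Yashfe~\cite{ky}.

Section~\ref{sec:pid} recalls the model and the known impossibility result.
Section~\ref{sec:rel} defines relations and proves the main theorem.
Section~\ref{sec:perfect} treats perfect systems, and Section~\ref{sec:disc} discusses the scope of the results.
Proofs not given in the text are in the appendix.

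\section{Partial Information Decomposition}
\label{sec:pid}
This section fixes notation and states the result that we strengthen. Throughout, $n\ge2$, alphabets are finite, and logarithms are to base~$2$.

\subsection{Antichains and the atom model}
Let $\cA$ be the set of nonempty antichains of nonempty subsets of $[n]$, and let $K=|\cA|$.
A group $B\subseteq[n]$ \emph{recovers} $\alpha\in\cA$ if it contains a member of $\alpha$, and \emph{misses} $\alpha$ otherwise.
Thus $\varnothing$ misses every antichain and $[n]$ misses none. Put
\begin{align*}
\sigma(\alpha)&=\{i\in[n]:\{i\}\in\alpha\},\\
\cA^*&=\{\alpha\in\cA:\sigma(\alpha)\ne\varnothing\},\qquad K^*=|\cA^*|,\\
\cA^*_B&=\{\alpha\in\cA^*:\sigma(\alpha)\subseteq B\}.
\end{align*}
For $n=2,3,4,5$ we have $K^*=3,10,53,686$.
Adjoining $\{n\}$ to any family of $\lfloor n/2\rfloor$-subsets of $[n-1]$ shows that
\begin{equation}
\label{eq:Kstar}
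\log K^*\ge\binom{n-1}{\lfloor n/2\rfloor}.
\end{equation}

A \emph{system} consists of sources $S_1,\dots,S_n$ and variables $(U_\alpha)_{\alpha\in\cA}$ that are functions of $\bS$.
Its target is $T=(U_\alpha)_{\alpha\in\cA}$, so $I(\bS;T)=H(T)$.
We call $U_\alpha$ an \emph{atom} and $\Pi(\alpha)=H(U_\alpha)$ its \emph{value}.
We write $S_B=(S_i)_{i\in B}$ and $U_E=(U_\alpha)_{\alpha\in E}$. For a real function $w$ on antichains, $w(E)=\sum_{\alpha\in E}w(\alpha)$.

\begin{definition}[Antichain-realizable atom model~\cite{lyu}]
\label{def:model}
Take finitely many random variables $x_j$, called components, and index sets $J_1,\dots,J_n$ and $J_T\subseteq\bigcup_iJ_i$. Let $S_i=(x_j)_{j\in J_i}$ and $T=(x_j)_{j\in J_T}$. Suppose that
\begin{enumerate}
\item[(i)] every component determined by $T$ has its index in $J_T$;
\item[(ii)] the components of each source are mutually independent;
\item[(iii)] for $j\in J_T$ and $B\subseteq[n]$, the component $x_j$ is either determined by $S_B$ or independent of it.
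\end{enumerate}
Label each nonconstant $x_j$, $j\in J_T$, by the antichain of minimal groups that determine it, and let $U_\alpha$ be the tuple of components labeled $\alpha$.
The class of systems obtained in this way is denoted by $\cM_n$.
\end{definition}

The values $\Pi(\alpha)$ are the atom values of \cite[Lemma~4]{lyu}. They obey the following constraint.

\begin{lemma}
\label{lem:load}
In $\cM_n$, the values $\Pi(\alpha)$ vanish outside $\cA^*$, and $\Pi(\cA^*_B)\le|B|\,I(\bS;T)$ for every $B\subseteq[n]$.
\end{lemma}
\begin{proof}
A target component with label $\alpha$ belongs to some source $i$, and then $i\in\sigma(\alpha)$. Hence $\alpha\in\cA^*$, and $i\in B$ whenever $\alpha\in\cA^*_B$. By subadditivity and then by (ii),
\[
\Pi(\cA^*_B)\le\sum_{i\in B}\sum_{j\in J_i\cap J_T}H(x_j)\le|B|\,H(T).\qedhere
\]
\end{proof}

\subsection{Impossibility from the atom values alone}
\begin{proposition}[{\cite[Thm.~1]{lyu}}]
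\label{prop:known}
For $n\ge3$, no $f:\mathbb{R}^K\to\mathbb{R}$ satisfies $I(\bS;T)=f\bigl((\Pi(\alpha))_{\alpha\in\cA}\bigr)$ throughout $\cM_n$.
\end{proposition}

Here $f$ is told nothing about how the atoms depend on one another. The next section gives it that information.

\section{Relations Among Atoms}
\label{sec:rel}
We do not commit to one way of encoding a relation. We instead give the reconstruction rule everything that a relabeling-invariant measure could extract from a set of atoms and the sources.

A \emph{hypergraph on} $F\subseteq\cA$ is a family $\cH$ of subsets of $F$ whose union is $F$.
For $1\le k\le|F|$, let $\cH_k(F)$ consist of all $k$-subsets of $F$.

\begin{definition}[Views]
The \emph{view} of $E\subseteq\cA$ is the joint law of $(S_1,\dots,S_n,(U_\alpha)_{\alpha\in E})$, up to a bijective relabeling of the support of each variable.
Two systems are \emph{$\cH$-equivalent} if they have the same view of each $E\in\cH$. The relabelings may depend on $E$.
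\end{definition}

The view of $E$ determines $H(S_B,U_{E'})$ for all $B\subseteq[n]$ and $E'\subseteq E$, and all functional dependencies and conditional independencies among these variables.
It also determines the PID of $I(\bS;U_E)$ under every relabeling-invariant redundancy measure.

\begin{definition}[Ambiguity]
Let $\cH$ be a hypergraph on $F$, and let $\cC$ be a class of systems whose atoms outside $F$ are constant. The \emph{ambiguity} of $\cH$ on $\cC$ is
\[
\rho(\cH;\cC)=\sup\frac{I(\hat\bS;\hat T)}{I(\tilde\bS;\tilde T)},
\]
taken over $\cH$-equivalent pairs in $\cC$ with $I(\tilde\bS;\tilde T)>0$.
\end{definition}

A function $f$ of the views with $f\le I(\bS;T)\le cf$ throughout $\cC$ exists if and only if $c\ge\rho(\cH;\cC)$.
Necessity is immediate, and for sufficiency one takes the infimum of $I(\bS;T)$ over each equivalence class.
Exact reconstruction is the case $\rho=1$.

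\begin{theorem}
\label{thm:main}
For every $n\ge2$ and every hypergraph $\cH$ on $\cA^*$, the ambiguity $\rho(\cH;\cM_n)$ equals the maximum $\tau(\cH)$ of $w(\cA^*)$ over all $w:\cA^*\to\mathbb{R}_{\ge0}$ such that
\begin{align}
w(E)&\le1&&\text{for all }E\in\cH,\label{eq:lp1}\\
w(\cA^*_B)&\le|B|&&\text{for all }B\subseteq[n].\label{eq:lp2}
\end{align}
\end{theorem}

Without \eqref{eq:lp2}, the maximum would be the fractional edge cover number of $\cH$, by linear programming duality.
The program is solved for relations of a fixed order in Appendix~\ref{app:uniform}.

\begin{corollary}
\label{cor:uniform}
For $n\ge2$ and $1\le k\le K^*$,
\[
\rho\bigl(\cH_k(\cA^*);\cM_n\bigr)=\min\{n,\;K^*/k\}.
\]
Moreover, the views of a hypergraph $\cH$ on $\cA^*$ determine $I(\bS;T)$ throughout $\cM_n$ if and only if $\cA^*\in\cH$.
\end{corollary}

For three sources, the relations among all triples of atoms still leave a factor of $3$, and those among all sets of nine atoms leave $10/9$.
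For five sources, relations among up to $137$ atoms do no better in the worst case than the atom values alone.

The lower bound in Theorem~\ref{thm:main} rests on the following construction, a variant of replicated secret sharing~\cite{isn}.

\begin{definition}[Block system]
\label{def:block}
For each $C\subsetneq[n]$, let the \emph{block} $y_C$ be uniform on a finite-dimensional space $Y_C$ over $\F_q$, independently of the other blocks. Let $S_i=(y_C)_{C\not\ni i}$.
Given labels $\alpha_1,\dots,\alpha_M\in\cA$ and nonzero linear forms $\ell_{C,j}$ on $Y_C$, one for each $C$ that misses $\alpha_j$, set
\begin{equation}
\label{eq:block}
x_j=\sum_{C\text{ misses }\alpha_j}\ell_{C,j}(y_C),\qquad U_\alpha=(x_j)_{j:\,\alpha_j=\alpha}.
\end{equation}
Every source holds $y_\varnothing$, and we call $\ell_{\varnothing,j}$ the \emph{public form} of $x_j$.
By convention, $y_\varnothing$ has one spare coordinate $u_0$ that no public form uses.
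\end{definition}

The public forms let us change the dependence among the components without changing which groups recover them.
The next lemma makes this precise and is proved in Appendix~\ref{app:block}.

\begin{lemma}
\label{lem:block}
Block systems have the following properties.
\begin{enumerate}
\item Each $x_j$ is uniform on $\F_q$. It is determined by $S_B$ if $B$ recovers $\alpha_j$, and is independent of $S_B$ otherwise.
\item Suppose that two block systems differ only in their public forms. If, in each system, the public forms of the components with labels in $E$ are linearly independent, then the two systems have the same view of $E$.
\item Suppose that each $j$ can be assigned to a source in $\sigma(\alpha_j)$ so that the public forms assigned to any one source are linearly independent. Then, after each source is relabeled, the system belongs to $\cM_n$ with the same atoms.
\end{enumerate}
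\end{lemma}

We compare independent public forms with public forms taken from a Reed--Solomon code. The details are in Appendix~\ref{app:witness}.

\begin{lemma}[Witness pairs]
\label{lem:witness}
Let $\cH$ be a hypergraph on $F\subseteq\cA$ and let $N\ge1$ be an integer. Let $m:F\to\mathbb{Z}_{\ge0}$ be nonzero, with $m(E)\le N$ for all $E\in\cH$.
Then there are two $\cH$-equivalent block systems, each with $m(\alpha)$ components of label $\alpha$, such that
\begin{equation}
\label{eq:ratio}
\frac{I(\hat\bS;\hat T)}{I(\tilde\bS;\tilde T)}\ge\frac{m(F)}{N+2^n-2}.
\end{equation}
If also $F=\cA^*$ and $m(\cA^*_B)\le N|B|$ for all $B$, then both belong to $\cM_n$ after the sources are relabeled.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take an $\cH$-equivalent pair in $\cM_n$ with $\tilde I=I(\tilde\bS;\tilde T)>0$. The two systems have the same atom values $\Pi$. Fix a linear order $<$ on $\cA^*$ and put
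\begin{equation}
\label{eq:w}
w(\alpha)=H\bigl(\hat U_\alpha\mid(\hat U_\beta)_{\beta<\alpha}\bigr)\big/\tilde I.
\end{equation}
By the chain rule, $w(\cA^*)=I(\hat\bS;\hat T)/\tilde I$.
Since conditioning does not increase entropy, every $E\in\cH$ satisfies
\[
\tilde I\,w(E)\le H(\hat U_E)=H(\tilde U_E)\le\tilde I.
\]
Likewise $\tilde I\,w(\cA^*_B)\le\Pi(\cA^*_B)\le|B|\,\tilde I$, by Lemma~\ref{lem:load} applied to the second system.
So $w$ is feasible, and $\rho(\cH;\cM_n)\le\tau(\cH)$.

For the lower bound, note that the feasible region is a rational polytope that contains the indicator of each antichain. Hence there is a nonzero rational optimum $w$.
Whenever $m=Nw$ is integral, Lemma~\ref{lem:witness} gives
\[
\rho(\cH;\cM_n)\ge\frac{N\tau(\cH)}{N+2^n-2}.
\]
Letting $N\to\infty$ through such integers completes the proof.
\end{proof}

\begin{remark}
The upper bound uses only the numbers $\Pi(\alpha)$ and $H(U_E)$, $E\in\cH$. In the worst case over $\cM_n$, one joint entropy per edge is therefore as useful as the entire view.
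\end{remark}

\section{Structural Limitations for Perfect Systems}
\label{sec:perfect}
Condition (iii) of Definition~\ref{def:model} constrains one component at a time, so a group that misses $\alpha$ may still learn something about $U_\alpha$.
For example, take independent uniform bits $a,b,c$, and let $S_1=(a,b)$, $S_2=(c,a\oplus b\oplus c)$, and $T=(S_1,S_2)$.
This system lies in $\cM_2$ and has $U_{\{\{1\}\}}=(a,b)$, although $S_2$ reveals $a\oplus b$.
The witnesses for the exact constant in Theorem~\ref{thm:main} make use of this freedom. We now remove it.

\begin{definition}[Perfect system]
A system is \emph{perfect} if each $U_\alpha$ is determined by $S_B$ when $B$ recovers $\alpha$, and is independent of $S_B$ when $B$ misses $\alpha$.
For $F\subseteq\cA$, let $\cP(F)$ be the class of perfect systems whose atoms outside $F$ are constant.
Let $\cM_n^{\mathrm p}\subseteq\cP(\cA^*)$ be the class of perfect members of $\cM_n$.
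\end{definition}

In a perfect system, the sources form a perfect secret sharing scheme for each $U_\alpha$, as in~\cite{rauh17}, but different secrets may be dependent.
The witnesses of~\cite{lyu} are perfect. By Lemma~\ref{lem:block}, so is every block system with distinct labels.
Taking $m\equiv1$ in Lemma~\ref{lem:witness} gives the following bounds (see Appendix~\ref{app:uniform}).

\begin{corollary}
\label{cor:asym}
Let $1\le k\le K^*$ and $\tau=\min\{n,K^*/k\}$. Then
\[
\frac{\tau}{1+n2^n/K^*}\le\rho\bigl(\cH_k(\cA^*);\cM_n^{\mathrm p}\bigr)\le\tau.
\]
On the full lattice, for $1\le k\le K$,
\[
\frac{K}{k+2^n-2}\le\rho\bigl(\cH_k(\cA);\cP(\cA)\bigr)\le\frac Kk.
\]
\end{corollary}

By \eqref{eq:Kstar}, the term $n2^n/K^*$ tends to zero doubly exponentially. So Corollary~\ref{cor:uniform} remains asymptotically exact on $\cM_n^{\mathrm p}$, uniformly in $k$.

\subsection{Which hypergraphs suffice}
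Call $E\subseteq\cA$ a \emph{stopping set} if no group $B\subseteq[n]$, including $B=\varnothing$, misses exactly one member of $E$.
The empty set is a stopping set, and so is any union of stopping sets.
Hence every $F$ has a largest stopping subset, which we denote by $\core(F)$.

\begin{theorem}
\label{thm:core}
Let $\cH$ be a hypergraph on a nonempty $F\subseteq\cA$, and let $Z=\core(F)$.
\begin{enumerate}
\item If some $E\in\cH$ contains $Z$, then throughout $\cP(F)$,
\[
I(\bS;T)=H(U_E)+\Pi(F\setminus E).
\]
\item Otherwise, $\cP(F)$ contains two $\cH$-equivalent systems, whose atoms in $F$ are uniform bits, with mutual informations $|F|$ and $|F|-1$. They have the same entropy $H(S_B,U_E)$ unless $B=\varnothing$ and $E\supseteq Z$.
\end{enumerate}
\end{theorem}

Let $\cA^\circ$ be $\cA^*$ without the $n$ antichains $\{\{i\}\}$.

\begin{corollary}
\label{cor:core}
We have $\core(\cA)=\cA$. The core of $\cA^*$ is empty for $n=2$ and equals $\cA^\circ$ for $n\ge3$. Moreover, for $n\ge3$:
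\begin{enumerate}
\item the views of $\cH_k(\cA^*)$ determine $I(\bS;T)$ throughout $\cM_n^{\mathrm p}$ if and only if $k\ge K^*-n$;
\item two systems in $\cM_n^{\mathrm p}$ have their nonzero atoms exactly on $\cA^\circ$, and agree in every joint entropy of the sources and these atoms except $H(U_{\cA^\circ})=I(\bS;T)$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:core}.
For three sources, the pair in part~2 agrees in $1022$ of its $1023$ joint entropies and has mutual informations of $7$ and $6$ bits.

\subsection{Which Shannon quantities suffice}
Some natural additions to the atoms, such as $I(S_B;T)$, involve the whole target and are not functions of a small view.
To cover them, call any rational linear combination of the entropies $H(S_B,U_E)$ a \emph{Shannon quantity}.

Call $(C,E)$, with $C\subseteq[n]$ and $\varnothing\ne E\subseteq F$, a \emph{stopping pair} if $C$ misses every member of $E$ and no $B\supseteq C$ misses exactly one. For such a pair, set
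\[
D(C,E)=\Pi(E)-H(U_E\mid S_C).
\]

\begin{theorem}
\label{thm:basis}
Let $F\subseteq\cA$, and regard Shannon quantities as functions on $\cP(F)$. They have a basis consisting of $H(S_B)$ for $B\ne\varnothing$, $\Pi(\alpha)$ for $\alpha\in F$, and $D(C,E)$ for the stopping pairs $(C,E)$.
Furthermore, $I(\bS;T)$ is a function of given Shannon quantities throughout $\cP(F)$ if and only if it is a linear combination of them.
\end{theorem}

The proof in Appendix~\ref{app:basis} expands any Shannon quantity in this basis, so the criterion is a finite rank computation. One application is the following.

\begin{corollary}
\label{cor:sub}
On $\cP(\cA)$, the mutual information $I(\bS;T)$ is not a function of the following data taken together: all $H(S_B)$, all $H(U_E)$ with $E\ne\cA$, and all $I(S_B;T)$ with $B\ne[n]$.
\end{corollary}

\subsection{Compatibility is undecidable}
Since the atoms do not determine the mutual information, one might at least hope to test whether a proposed value is possible.
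For perfect systems this fails too, as shown in Appendix~\ref{app:undec}.

\begin{theorem}
\label{thm:undec}
No algorithm decides, given $n$, a set $F\subseteq\cA^*$, and an integer $r$, whether there are $c>0$ and a system in $\cM_n^{\mathrm p}$ with $\Pi=c$ on $F$, $\Pi=0$ elsewhere, and $I(\bS;T)=rc$.
\end{theorem}

\section{Discussion}
\label{sec:disc}
Proposition~\ref{prop:known} shows that the atom values omit some information. Our results measure how global that information is.
In $\cM_n$, relations among up to $K^*/n$ atoms do not improve the worst-case factor, and only a relation among all $K^*$ atoms removes the ambiguity.
For perfect members of the model with $n\ge3$, only the $n$ unique-information atoms can be left out of that relation.
A representation that encodes such a global constraint does recover $I(\bS;T)$, but it cannot be assembled from views of lower order.

The scope of these statements is limited in two ways. As in~\cite{lyu}, atoms are explicit parts of the target, and not the outputs of a chosen redundancy measure.
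Also, each view is taken up to its own relabeling. Some restriction of this kind is necessary, since with fixed labels the maps $\bS\mapsto U_\alpha$ could be combined to give the law of $T$.

For perfect systems, Corollary~\ref{cor:asym} gives only bounds on the approximation factor. Finding its exact value for each $n$ and each hypergraph remains open.

\appendices

\section{Proof of Lemma~\ref{lem:block}}
\label{app:block}
We identify a linear form in the blocks with the random variable that it defines.
Linearly independent forms are independent uniform variables, and the entropy of a family of forms is its rank times $\log q$.
A group $B$ holds the block $y_C$ exactly when $B\not\subseteq C$.

\smallskip\noindent\textbf{Part 1 (Recoverability).}
Suppose that $B$ recovers $\alpha_j$ and $C$ misses it. Then $B\not\subseteq C$. So $B$ holds every block in \eqref{eq:block} and determines $x_j$.

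If $B$ misses $\alpha_j$, then \eqref{eq:block} contains the uniform summand $\ell_{B,j}(y_B)$. Both $S_B$ and the other summands are functions of the other blocks. Hence $x_j$ is uniform and independent of $S_B$. This case always occurs, since $\varnothing$ misses $\alpha_j$.

\smallskip\noindent\textbf{Part 2 (Equal views).}
Let $\hat\ell_j$ and $\tilde\ell_j$ be the public forms of the two systems, for $\alpha_j\in E$.
Each family extends to a basis of the dual of $Y_\varnothing$. So some automorphism $g$ of $Y_\varnothing$ satisfies $\tilde\ell_j\circ g=\hat\ell_j$ for all these $j$.

Let $G$ apply $g$ to $y_\varnothing$ and fix the other blocks.
Then $G$ preserves the uniform law and $\tilde x_j\circ G=\hat x_j$. Also $S_i\circ G=\varphi_i(S_i)$ for a bijection $\varphi_i$ of the alphabet of $S_i$.
Therefore $(\varphi_1(S_1),\dots,\varphi_n(S_n),\hat U_E)$ has the same law as $(S_1,\dots,S_n,\tilde U_E)$.

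\smallskip\noindent\textbf{Part 3 (Membership in $\cM_n$).}
Let $L_i$ be the space of forms in the blocks held by source $i$, and let $W$ be the span of $x_1,\dots,x_M$. The spare coordinate satisfies $u_0\in L_i\setminus W$.

The components assigned to $i$ lie in $L_i$, because $\{i\}$ recovers their labels.
Together with $u_0$ they are linearly independent, because their restrictions to $Y_\varnothing$ are.
Extend this family to a basis of $L_i$, and replace each added vector $b\in W$ by $b+u_0$.
The result is a basis of $L_i$ that consists of the assigned components and of forms outside $W$.

Give each of the latter forms a new component index. Let $J_i$ index this basis, and let $J_T=[M]$.
The tuple indexed by $J_i$ is a bijective relabeling of $S_i$, and $J_T\subseteq\bigcup_iJ_i$.
Condition (i) holds because a form outside $W$ is uniform and independent of $T$.
Condition (ii) holds because each source is a basis.
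Part~1 gives (iii), and shows that Definition~\ref{def:model} assigns the label $\alpha_j$ to $x_j$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:witness}}
\label{app:witness}
\noindent\textbf{Step 1 (Construction).}
Let $M=m(F)$, and list labels $\alpha_1,\dots,\alpha_M$ so that each $\alpha$ occurs $m(\alpha)$ times.
Choose a prime $q>M$ and distinct nonzero $a_1,\dots,a_M\in\F_q$.
For $C\ne\varnothing$, let $Y_C=\F_q$ and let each $\ell_{C,j}$ be the identity.
Let $y_\varnothing=(u_0,u_1,\dots,u_{\max\{M,N\}})$. The two systems have public forms
\[
\hat\ell_j=u_j\qquad\text{and}\qquad\tilde\ell_j=\sum_{t=1}^Na_j^{t-1}u_t.
\]
The forms $\hat\ell_j$ are linearly independent. By the Vandermonde determinant, so are any $N$ or fewer of the $\tilde\ell_j$.

\smallskip\noindent\textbf{Step 2 (Equivalence).}
For $E\in\cH$, at most $N$ components have labels in $E$. By part~2 of Lemma~\ref{lem:block}, the two systems have the same view of $E$.

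\smallskip\noindent\textbf{Step 3 (Mutual informations).}
The $\hat x_j$ are linearly independent because their public forms are. Thus $H(\hat T)=M\log q$.
The target $\tilde T$ is a nonconstant function of $u_1,\dots,u_N$ and of the $2^n-2$ symbols $y_C$ with $C\ne\varnothing$. Thus $0<H(\tilde T)\le(N+2^n-2)\log q$, which gives \eqref{eq:ratio}.

\smallskip\noindent\textbf{Step 4 (Assignment to sources).}
Assume the additional hypotheses. Make $N$ copies of each source, and join $j$ to all copies of the sources in $\sigma(\alpha_j)$.
For $X\subseteq[M]$, let $B=\bigcup_{j\in X}\sigma(\alpha_j)$. All labels of $X$ lie in $\cA^*_B$, so
\[
|X|\le m(\cA^*_B)\le N|B|,
\]
and $N|B|$ is the number of neighbors of $X$.
By Hall's theorem, each $j$ can be assigned to a source in $\sigma(\alpha_j)$ with at most $N$ components per source.
By Step~1, part~3 of Lemma~\ref{lem:block} applies to both systems. \hfill$\square$

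\section{Proofs of Corollaries~\ref{cor:uniform} and~\ref{cor:asym}}
\label{app:uniform}
We first count $\cA^*_B$. Let each $\alpha\in\cA^*$ divide one unit equally among the sources in $\sigma(\alpha)$.
By symmetry each source receives $K^*/n$, and the members of $\cA^*_B$ give only to sources in $B$. Hence
\begin{equation}
\label{eq:count}
|\cA^*_B|\le|B|\,K^*/n.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Let $\tau=\min\{n,K^*/k\}$.
For feasible $w$, constraint \eqref{eq:lp2} with $B=[n]$ gives $w(\cA^*)\le n$. Averaging \eqref{eq:lp1} over all $k$-sets gives $w(\cA^*)\le K^*/k$.
Conversely, $w\equiv\tau/K^*$ satisfies \eqref{eq:lp1} because $\tau\le K^*/k$, and satisfies \eqref{eq:lp2} by \eqref{eq:count} because $\tau\le n$. Theorem~\ref{thm:main} now gives the formula.

If $\cA^*\in\cH$, its view determines $H(T)$.
Otherwise every edge has at most $K^*-1$ elements. Each $w$ feasible for $\cH_{K^*-1}(\cA^*)$ is then feasible for $\cH$, so $\tau(\cH)\ge\min\{n,K^*/(K^*-1)\}>1$.
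\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
The first upper bound follows from $\cM_n^{\mathrm p}\subseteq\cM_n$.
For the first lower bound, apply Lemma~\ref{lem:witness} with $m\equiv1$ and
\[
N=\max\{k,\lceil K^*/n\rceil\}\le K^*/\tau+1.
\]
Its hypotheses hold by \eqref{eq:count}, and the two systems are perfect because their labels are distinct.
Their ratio is at least $K^*/(K^*/\tau+2^n)\ge\tau/(1+n2^n/K^*)$.

On the full lattice, Lemma~\ref{lem:witness} with $F=\cA$, $m\equiv1$, and $N=k$ gives the lower bound.
For the upper bound, define $w$ on $\cA$ by \eqref{eq:w}. As before, $w(E)\le1$ for every $k$-set $E$, and averaging gives $w(\cA)\le K/k$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:core} and Corollary~\ref{cor:core}}
\label{app:core}
We use one observation here and in Appendix~\ref{app:basis}.
In a perfect system, suppose that $B\supseteq C$ misses exactly one member $\alpha$ of $E$.
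Then $(S_C,U_{E\setminus\{\alpha\}})$ is a function of $S_B$, and so is independent of $U_\alpha$. Hence
\begin{equation}
\label{eq:peel}
H(U_E\mid S_C)=\Pi(\alpha)+H(U_{E\setminus\{\alpha\}}\mid S_C).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\emph{Part 1.}
Let $Z\subsetneq E\subseteq F$. Then $E$ is not a stopping set, so some $B$ misses exactly one $\alpha\in E$.
We have $\alpha\notin Z$, since otherwise $B$ would miss exactly one member of $Z$.
Induction with \eqref{eq:peel}, for $C=\varnothing$, therefore gives
\[
H(U_E)=H(U_Z)+\Pi(E\setminus Z)\quad\text{for }Z\subseteq E\subseteq F.
\]
Apply this to the given edge and to $F$, and subtract.

\emph{Part 2.}
Here $Z\ne\varnothing$. Since $\varnothing$ misses every antichain, $|Z|\ge2$.
We construct two block systems over $\F_2$ with one component for each $\alpha\in F$.

For $C\ne\varnothing$, the block $y_C$ has one coordinate $y_{C,\alpha}$ for each $\alpha\in F$ missed by $C$. It is uniform subject to the condition that the coordinates with $\alpha\in Z$ sum to zero.
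Since $C$ misses either no member of $Z$ or at least two, every coordinate is a nonzero form. We take $\ell_{C,\alpha}=y_{C,\alpha}$.

The block $y_\varnothing$ consists of $u_0$ and independent bits $(u_\alpha)_{\alpha\in F}$.
The first system has public forms $u_\alpha$.
The second has the same public forms, except that for one fixed $\alpha_0\in Z$ it uses $\sum_{\alpha\in Z\setminus\{\alpha_0\}}u_\alpha$.

The public forms of the first system are linearly independent, so $H(\hat T)=|F|$.
Those of the second have rank $|F|-1$, and their only relation is that the forms indexed by $Z$ sum to zero.
The same relation holds in every other block. Hence $\sum_{\alpha\in Z}\tilde U_\alpha=0$ and $H(\tilde T)=|F|-1$.

If $E\not\supseteq Z$, the public forms with labels in $E$ are independent in both systems. By Lemma~\ref{lem:block}, the views of $E$ coincide. This gives $\cH$-equivalence and $H(\hat U_E)=H(\tilde U_E)$.
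Finally, if $B\ne\varnothing$, then $S_B$ contains $y_\varnothing$. So for every $E$, the tuples $(S_B,\hat U_E)$ and $(S_B,\tilde U_E)$ determine each other and have equal entropy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:core}]
A group that omits a source $i$ misses both $\{\{i\}\}$ and $\{[n]\}$, while $[n]$ misses nothing. So $\cA$ is a stopping set.

If $[n]\setminus\{i\}$ misses $\alpha\in\cA^*$, then every member of $\alpha$ contains $i$. One member is a singleton, so $\alpha=\{\{i\}\}$.
Thus $[n]\setminus\{i\}$ misses exactly this one member of $\cA^*$, and $\core(\cA^*)\subseteq\cA^\circ$.
For $n=2$, the set $\cA^\circ$ has one element, so the core is empty.

Let $n\ge3$. A group of size at least $n-1$ misses no member of $\cA^\circ$.
Any other group omits two sources $i,j$. It then misses both $\{\{i\},\{j\}\}$ and $\{\{i\},\{j,l\}\}$, where $l\notin\{i,j\}$.
Hence $\core(\cA^*)=\cA^\circ$.

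Now take the pair constructed above for $F=Z=\cA^\circ$, and assign each $\alpha$ to any source in $\sigma(\alpha)$.
The antichains $\{\{1\},\{2,3\}\}$ and $\{\{2\},\{1,3\}\}$ go to different sources, so no source receives all of $Z$.
By part~3 of Lemma~\ref{lem:block}, both systems lie in $\cM_n^{\mathrm p}$ after relabeling.
This proves part~2. It also proves necessity in part~1, since no set of fewer than $K^*-n$ antichains contains $Z$. Sufficiency follows from part~1 of Theorem~\ref{thm:core}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:basis} and Corollary~\ref{cor:sub}}
\label{app:basis}
\noindent\textbf{Step 1 (Spanning).}
Write $H(S_C,U_E)=H(S_C)+H(U_{E'}\mid S_C)$, where $E'$ consists of the members of $E\cap F$ that $C$ misses.
While $E'$ is nonempty and $(C,E')$ is not a stopping pair, \eqref{eq:peel} removes one member of $E'$.
The process ends at the empty set or at a stopping pair $(C,E'')$ with $E''\subseteq E$. In the latter case the remaining term is $\Pi(E'')-D(C,E'')$.

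\smallskip\noindent\textbf{Step 2 (Independence).}
Suppose that
\begin{equation}
\label{eq:rel}
\sum_{B}a_BH(S_B)+\sum_\alpha b_\alpha\Pi(\alpha)+\sum_{(C,E)}d_{C,E}D(C,E)
\end{equation}
vanishes on the three families of test systems below. All of them lie in $\cP(F)$ and have integer entropies. We show that every coefficient is zero.

First, for $C\subsetneq[n]$, let all atoms be constant. Give one common uniform bit to the sources outside $C$, and let the other sources be constant.
Then $\sum_{B\not\subseteq C}a_B=0$. The case $C=\varnothing$ gives $\sum_Ba_B=0$.
Hence $\sum_{B\subseteq C}a_B=0$ for every $C\subseteq[n]$, and all $a_B$ vanish by induction on $|B|$.

Second, for $\alpha\in F$, take a binary block system with a single component, labeled $\alpha$.
Every $D(C,E)$ vanishes on it, because $C$ misses all members of $E$. So $b_\alpha=0$.

Third, for a stopping pair $(C,E)$, take a binary block system with one component for each $\alpha\in E$.
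For each $B\subsetneq[n]$, the block $y_B$ has one coordinate $y_{B,\alpha}$ for each $\alpha\in E$ missed by $B$.
These coordinates are constrained to sum to zero if $B\supseteq C$, and are unconstrained otherwise.
No constrained block has exactly one such coordinate, so we may take $\ell_{B,\alpha}=y_{B,\alpha}$.

Let $(C',E')$ be any stopping pair. Conditioning on all blocks other than $y_{C'}$ gives
\begin{equation}
\label{eq:tri}
0\le D(C',E')\le|E'\cap E|-H\bigl((y_{C',\alpha})_{\alpha\in E'\cap E}\bigr).
\end{equation}
The right side is zero unless $C'\supseteq C$ and $E'$ contains all members of $E$ that $C'$ misses.
Thus $D(C',E')=0$ unless either $C'\supsetneq C$, or $C'=C$ and $E'\supseteq E$.

Moreover, $\sum_{\alpha\in E}U_\alpha$ depends only on the blocks $y_B$ with $B\not\supseteq C$, all of which $C$ holds. So $D(C,E)\ge1$, and \eqref{eq:tri} gives $D(C,E)=1$.
If some $d_{C,E}$ is nonzero, choose such a pair with $(|C|,|E|)$ lexicographically largest.
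On its test system, \eqref{eq:rel} equals $d_{C,E}$, a contradiction.

\smallskip\noindent\textbf{Step 3 (Nonlinear rules).}
Record the values of the basis quantities on a system as a vector, so that Shannon quantities become rational linear functionals.
By Step~2, the integer vectors of the test systems span the whole space over $\mathbb{Q}$.

Suppose that $I(\bS;T)$ is not a linear combination of the given quantities. Then some rational vector $t$ is annihilated by all of them but not by $I(\bS;T)$.
A positive multiple of $t$ equals $p-p'$, where $p$ and $p'$ are nonnegative integer combinations of test vectors.
Independent products of systems, formed source by source and atom by atom, stay in $\cP(F)$ and add these vectors.
So $p$ and $p'$ come from two systems that agree in the given quantities and differ in $I(\bS;T)$.
The converse is immediate. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
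For $B\ne[n]$, let $E_B$ be the set of all antichains that $B$ misses.
A group $B'\supseteq B$ other than $[n]$ misses at least two antichains, and they lie in $E_B$. So $(B,E_B)$ is a stopping pair, and
\begin{align*}
I(\bS;T)&=\Pi(\cA)-D(\varnothing,\cA),\\
I(S_B;T)&=\Pi(\cA\setminus E_B)-D(\varnothing,\cA)+D(B,E_B).
\end{align*}
By Step~1, each $H(U_E)$ with $E\ne\cA$ involves only atom values and at most one term $D(\varnothing,E'')$, where $E''\ne\cA$.

Suppose that $I(\bS;T)$ were a linear combination of the listed data.
For $\varnothing\ne B\ne[n]$, the basis element $D(B,E_B)$ occurs only in $I(S_B;T)$, whose coefficient must therefore vanish.
None of the remaining data involves $D(\varnothing,\cA)$, which is a contradiction. Theorem~\ref{thm:basis} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:undec}}
\label{app:undec}
A matroid on $[n]$ with rank function $\rk$ is \emph{entropic} if there are discrete random variables $X_1,\dots,X_n$ and $c>0$ with $H(X_A)=c\rk(A)$ for all $A\subseteq[n]$.
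K\"uhne and Yashfe~\cite[Thm.~1.2]{ky} proved that no algorithm decides whether a given matroid is entropic.

\smallskip\noindent\textbf{Step 1 (Normalization).}
Loops can be represented by constants and parallel elements by copies. So we may assume that the matroid is simple and that $n\ge2$.

We may also assume that the alphabets are finite. Indeed, let $e\ne f$ lie in a circuit.
After either element is deleted, the remaining variables of the circuit are independent and determine the deleted one.
Computing the probability of a support point in these two ways gives $\Pr(X_e=a)=\Pr(X_f=b)$ whenever $(a,b)$ has positive probability.
Since the matroid is simple, $X_e$ and $X_f$ are independent. Hence $X_e$ is uniform on its support, which is therefore finite.
A variable whose element lies in no circuit is independent of all the others jointly, and can be replaced by an independent finite variable of equal entropy.

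\smallskip\noindent\textbf{Step 2 (The instance).}
Let $\cl$ be the closure operator of the matroid, and let $\alpha_e$ be the antichain of minimal sets $B$ with $e\in\cl(B)$.
Simplicity gives $\sigma(\alpha_e)=\{e\}$, so the $\alpha_e$ are distinct members of $\cA^*$.
Put $F=\{\alpha_e:e\in[n]\}$ and $r=\rk([n])$.

\smallskip\noindent\textbf{Step 3 (From a representation to a system).}
Suppose that the matroid is entropic. Take $x_e=X_e$, $J_e=\{e\}$, and $J_T=[n]$. Conditions (i) and (ii) are trivial.
Also $H(x_e\mid S_B)$ equals $0$ if $e\in\cl(B)$, and equals $c=H(x_e)$ otherwise.
So the system lies in $\cM_n^{\mathrm p}$, its nonzero atoms are $U_{\alpha_e}=x_e$, and $I(\bS;T)=rc$.

\smallskip\noindent\textbf{Step 4 (From a system to a representation).}
Suppose that a system as in the theorem exists. Put $X_e=U_{\alpha_e}$ and $g(A)=H(X_A)-c\rk(A)$.

If $e\in\cl(A)$, adding $e$ leaves the rank unchanged, so $g(A\cup\{e\})\ge g(A)$.
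If $e\notin\cl(A)$, then $X_e$ is independent of $S_A$, which determines $X_A$. The entropy grows by $c$ and the rank by one, so $g(A\cup\{e\})=g(A)$.

Thus $g$ is nondecreasing. Since $g(\varnothing)=0$ and $g([n])=I(\bS;T)-rc=0$, it vanishes identically, and the matroid is entropic.
An algorithm for the problem in Theorem~\ref{thm:undec} would therefore contradict~\cite{ky}. \hfill$\square$

\end{document}
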